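# How Local Can Recursive Bisection Be?

Claude

*Autonomous unpublished manuscript*

### Constant-dilation hypercube maps for all bounded-degree graphs with a family of $O(n^\alpha)$-separators, $\alpha<1$

## Abstract

Recursive bisection controls how many messages a parallel computation sends, but not how far they travel. We show that on a planar graph of degree four, optimal bisections may force some message to make $\frac12\log p$ hops in a $p$-processor hypercube, however the blocks are assigned to processors. Our main result is that this loss can be avoided for every bounded-degree graph whose $m$-vertex subgraphs have separators of size $O(m^\alpha)$, where $0<\alpha<1$ is fixed. Such a graph on $n=2^k$ vertices has a one-to-one map onto the $k$-dimensional hypercube with constant dilation and constant congestion. Moreover, for all powers of two $p\le n$ at once, the leading address bits define a perfectly balanced $p$-way partition in which each processor handles $O((n/p)^\alpha)$ messages and each message makes $O(1)$ hops. No geometric or topological assumption is needed. This extends a theorem of Bhatt, Chung, Leighton and Rosenberg from separators of constant size to every exponent below one.

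**Keywords:** Congestion, dilation, graph separators, hypercube embedding, load balancing, mesh partitioning, recursive bisection.

## 1 Introduction

A grid whose side lengths are powers of two can be placed on a hypercube in an ideal way. One writes the coordinates in Gray code and interleaves the bits. For every machine size, the loads are then equal, the blocks have boundaries of optimal order, and all messages go to adjacent processors. Partitioning methods for unstructured problems try to recover these properties.

Simon and Teng [19] analyzed the standard method, recursive bisection. They showed that it can be far from optimal in general. They also showed that it cuts only $O(p^{1-\alpha}n^\alpha)$ edges if all $m$-vertex subgraphs have bisectors of size $O(m^\alpha)$, and took this as evidence that partitioned computations scale. Their measure counts cut edges and ignores the network. We ask whether the same hypothesis gives the remaining property of the Gray code. Can all messages be kept local?

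The closest earlier result is by Bhatt, Chung, Leighton and Rosenberg [3]. They embed every bounded-degree graph with $O(1)$-separators in a hypercube of the same size, with constant dilation and congestion. Heun and Mayr [9] obtain dilation logarithmic in the degree and the treewidth, which is $\Theta(\log n)$ for treewidth $n^\alpha$. Kaklamanis, Krizanc and Rao [10] emulate bounded-degree planar graphs and certain minor-free graphs on the hypercube with constant slowdown. An emulation may replicate vertices, so it does not give an embedding. Partitions in which every block has a small boundary appear in [2, 11], without control of distances. We know of no published constant bound on the dilation for the class defined by any exponent $\alpha>0$.

We first show that recursive bisection itself is not local. We then prove that a modification of it is. Suppose $G$ has $n=2^k$ vertices, bounded degree, and a family of $O(m^\alpha)$-separators with $0<\alpha<1$. Then there is one assignment of $k$-bit addresses such that, for every power of two $p\le n$:

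- each processor receives exactly $n/p$ vertices;
- each processor sends, receives or forwards $O((n/p)^\alpha)$ messages;
- each message makes $O(1)$ hops.

The difficulty is that the two ends of an edge cut by the first bisection must receive almost the same bits in all later ones. The separator therefore needs an embedding of its own, and it may be as complicated as the original graph. A direct recursion loses a constant factor at each of $\log\log n$ scales. We avoid this recursion by arranging the vertices in levels so that, in the subgraph up to any level, a ball meets few vertices of the top levels.

Section 2 fixes the notation, and Section 3 gives the negative example. Section 4 constructs the levels. Section 5 uses them to obtain constant dilation in a hypercube of polynomial size. Section 6 combines this with recursive bisection to prove the main result, Theorem 6.1.

## 2 Definitions

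Fix $\Delta\ge2$, $c_0\ge1$ and $0<\alpha<1$. Let $\mathcal G$ be the class of graphs of degree at most $\Delta$ in which every $m$-vertex subgraph has a set of at most $c_0m^\alpha$ vertices whose removal leaves components of size at most $2m/3$. The class is closed under taking subgraphs and adding isolated vertices. Constants depend only on $\Delta,c_0,\alpha$. Logarithms are binary.

The *hypercube* $Q_k$ has node set $\{0,1\}^k$. We write $|x-y|$ for Hamming distance. A *subcube of height $i$* is obtained by fixing coordinates $i+1,\dots,k$. The *dilation* of a map $\phi$ from vertices to binary words is the maximum of $|\phi(u)-\phi(v)|$ over edges $uv$. A *route* for $uv$ is a walk from $\phi(u)$ to $\phi(v)$. It *crosses* a subcube if it uses a link with exactly one end in that subcube. An *$r$-ball* of a graph is the set of vertices within distance $r$ of one vertex.

The following facts are standard; for the second, see [7].

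**Lemma 2.1** *Let $G\in\mathcal G$ have $m$ vertices.*

*(a) The vertices can be ordered so that $O(m^\alpha)$ edges leave each prefix.*

*(b) If $G$ has $j$ disjoint, pairwise adjacent, connected subgraphs of radius at most $\rho$, where $\rho\ge1$, then $j=O(\rho^{\alpha/(1-\alpha)})$.*

**Proof:** For (a), list a separator and then the components one after another, each ordered recursively. A prefix splits at most one component, so the bounds form a geometric series.

For (b), we may assume that $j$ is large and even. Identify the subgraphs with the vertices of a cubic expander. For each expander edge, join the two centers by a path of length at most $2\rho+1$ through the two subgraphs. The union has $O(j\rho)$ vertices, and each edge lies on at most three paths. Order the union by (a). A prefix with half of the centers cuts $\Omega(j)$ paths, so $j=O((j\rho)^\alpha)$. □

We also use the local lemma [8, 17]. Let finitely many events be determined by independent variables. Suppose there are $x_E\in(0,1)$ with $\Pr[E]\le x_E\prod(1-x_{E'})$, the product being over the other events that share a variable with $E$. Then all the events can be avoided. In particular, they can be avoided if each shares variables with at most $N$ events, itself included, and has probability at most $1/(eN)$.

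## 3 Optimal Bisections Are Not Local

**Lemma 3.1** *For every power of two $p\ge4$ there is a planar graph of degree at most four with the following property. If it is split into $p$ blocks by recursive minimum bisection, then every bijection from the blocks to $Q_{\log p}$ puts two adjacent blocks at distance at least $\frac12\log p$.*

**Proof:** Let $s=p/2$ and $\ell=2s^2$. Take a grid with $s$ rows and $2\ell$ columns, and delete the vertical edges of its left half. Separating the two halves costs $s$.

Consider any red–blue bisection of cost at most $s$, and suppose it cuts $t$ vertical edges. Some column of the right half is monochromatic, say red. If another column there is blue, then all $s$ cut edges lie between the two, one in each row, and the partition is unbalanced. So the blue vertices of the right half lie in at most $t$ columns. At most $s-t$ rows contain blue vertices. Hence $s\ell\le(s-t)(\ell+t)$, which forces $t=0$. Thus the first bisection separates left from right.

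The next $\log s$ rounds split the left half into its rows at no cost. On the right they bisect grids with $s$ rows and at least $4s$ columns. A bisection of such a grid with a monochromatic row cuts at least $2s$ columns. So a minimum bisection cuts each row once and cuts no column.

The block containing the first column of the right half is therefore adjacent to all $p/2$ left blocks. At most $p/2$ nodes, its own included, are at distance less than $\frac12\log p$ from it. □

## 4 Levels and Covers

In this section and the next, $G=(V,E)\in\mathcal G$ has at most $2^k$ vertices, and $k$ exceeds a suitable constant. A *weight* is a function $\mu:V\to\{0\}\cup[2^{-k},1]$.

We first make all balls light by deleting few vertices. The proof adapts the method of Plotkin, Rao and Smith [18]. Related statements appear in [5, 6].

**Lemma 4.1** *For each integer $D\ge k$ there is $s=D^{O(1)}$ such that the following holds. For every weight $\mu$ and every $f\ge1$, there is a set $Z$ with $|Z|\le s\mu(V)/f$ such that every $D$-ball of $G-Z$ has weight at most $f$.*

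**Proof:** Suppose $\mu(V)>f$. For $R\subseteq W\subseteq V$, the *rim* of $R$ consists of the vertices of $W\setminus R$ within distance $2D$ of $R$ in $G[W]$.

**Subroutine** (*Split*). Start with $W=V$ and an empty list. While $\mu(W)>\frac23\mu(V)$:

1. Discard each listed set that has no neighbor in $W$.
2. If some nonempty $R\subseteq W$ has $\mu(R)\le\mu(W)/2$ and a rim of weight at most $\mu(R)/k$, delete $R$ from $W$.
3. Otherwise, choose a vertex of $W$ and join it to a neighbor of each listed set by shortest paths in $G[W]$. Move this vertex and these paths from $W$ to the list, as one set.

When Step 3 is reached, enlarging by $2D$ the radius of a ball of $G[W]$ of weight at most $\mu(W)/2$ makes its weight positive and multiplies it by at least $1+1/k$. So every ball of radius $2D(2k^2+1)$ has more than half of the weight of $W$, and $G[W]$ has diameter $O(D^3)$. The listed sets are therefore pairwise adjacent and have radius $O(D^3)$. By Lemma 2.1(b), the list always has $D^{O(1)}$ members, each of size $D^{O(1)}$. Let $S$ be the union of the final list.

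Let $X_1$ be the final $W$. Let $X_2$ be the union of $V\setminus(W\cup S)$ and all rims used in Step 2. The rims weigh at most $\mu(V)/k$ in total. The last iteration either deleted at most half of the weight of $W$ or moved a set into $S$, so $\mu(V\setminus(W\cup S))\le\frac23\mu(V)$. Hence
$$\mu(X_1),\ \mu(X_2)\le\tfrac34\mu(V),\qquad \mu(X_1)+\mu(X_2)\le(1+1/k)\mu(V).$$

Every $D$-ball of $G-S$ lies in $X_1$ or in $X_2$. Indeed, suppose it is not contained in $W$, and let $u\in W$ belong to it. A path of length at most $2D$ in $G-S$ leads from $u$ out of $W$. Its first vertex outside $W$ is not in a discarded set, so it is in a deleted set $R$. Then $u$ is in the rim of $R$.

Now recurse on the restrictions of $\mu$ to $X_1$ and $X_2$, in the same graph $G$, and stop when the total weight is at most $f$. The depth is at most $3k$, and the total weight at each depth is at most $e^3\mu(V)$. So there are $O(k\mu(V)/f)$ calls. Let $Z$ be the union of their sets $S$. A $D$-ball of $G-Z$ keeps all of its weight along some branch of the recursion, so it weighs at most $f$. □

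To repeat such deletions, we need the deleted vertices to be sparse locally as well. Fix an integer $t\ge k$. Call $w:V\to[0,\infty)$ *gentle* if $w(u)\le2^{1/t}w(v)$ for all adjacent $u,v$. Write $\langle\mu,w\rangle=\sum_u\mu(u)w(u)$. For a vertex $v$ of a subgraph $H$, let
$$w_{H,v}(u)=2^{-\operatorname{dist}_H(u,v)/t},$$
with value $0$ if $u$ is not reachable from $v$ in $H$.

**Lemma 4.2** *There is $M=t^{O(1)}$ such that every weight $\mu$ admits a set $Z$ with:*

*(a) $\langle\mu,w_{G-Z,v}\rangle\le M$ for all $v\notin Z$;*

*(b) $w(Z)\le\langle\mu,w\rangle/(4\Delta)$ for all gentle $w$.*

**Proof:** Choose $s=t^{O(1)}$ valid in Lemma 4.1 for all $k\le D\le t^2$. Fix $D$ and $f$, and let $N(Y)$ be the set of vertices within distance $D$ of $Y$ in $G$. We first find a set $Z'$ such that the $D$-balls of $G-Z'$ weigh at most $(2k+1)f$ and
$$|Y|\le(2s/f)\,\mu(N(Y))\quad\text{for all }Y\subseteq Z'.\tag{1}$$

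Take $Z_0$ from Lemma 4.1, and choose $Y_0\subseteq Z_0$ to maximize $|Y_0|f/(2s)-\mu(N(Y_0))$. The maximum is nonnegative, so $\mu(N(Y_0))\le\mu(V)/2$. Let $\mu'$ be the restriction of $\mu$ to $V\setminus N(Y_0)$. By maximality, all subsets of $Z_0\setminus Y_0$ satisfy (1) with $\mu'$ in place of $\mu$. A path of length at most $D$ that ends in the support of $\mu'$ avoids $Y_0$. So the $D$-balls of $G-(Z_0\setminus Y_0)$ have $\mu'$-weight at most $f$.

Put $Z_0\setminus Y_0$ into $Z'$ and repeat with $\mu-\mu'$. No weight remains after $2k+1$ rounds. The weights $\mu'$ of the rounds add up to $\mu$, which proves both properties.

For $j=1,\dots,k$, let $Z_j$ be this set for $D=jt$ and $f=f_j=8\Delta ks\,2^j$. Let $Z=\bigcup_j Z_j$. The sum in (a) is at most $1+\sum_j2^{1-j}(2k+1)f_j=t^{O(1)}$. For gentle $w$ and $y>0$, inequality (1) gives
$$|\{x\in Z_j:w(x)>y\}|\le(2s/f_j)\,\mu(\{u:w(u)>2^{-j}y\}).$$
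Integrating over $y$ yields $w(Z_j)\le\langle\mu,w\rangle/(4\Delta k)$, and (b) follows. □

**Lemma 4.3** *There is a constant integer $\kappa$ such that, for every integer $t\ge k$, the vertices can be given levels $g(v)\in\{0,\dots,k\}$ with the following properties. Adjacent vertices differ in level by at most one. If $G_\ell$ is the subgraph induced by the levels at most $\ell$, then for all $\ell,i\ge0$, every $t$-ball of $G_\ell$ contains at most $(2^it)^\kappa$ vertices of level at least $\ell-i$.*

**Proof:** Start with $G_k=G$ and $T_k=\emptyset$. Let $\mu_\ell$ be $1$ on $T_\ell$ and $2^{-\ell}$ on the rest of $G_\ell$. For $\ell=k,\dots,1$:

1. Apply Lemma 4.2 to $G_\ell$ and $\mu_\ell$ to get $Z_\ell$.
2. Give level $\ell$ to $T_\ell\cup Z_\ell$, and delete these vertices to form $G_{\ell-1}$.
3. Let $T_{\ell-1}$ be the set of their neighbors in $G_{\ell-1}$.

The remaining vertices get level $0$. The first property is immediate.

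Let $\Lambda_\ell(v)=\langle\mu_\ell,w_{G_\ell,v}\rangle$. Each vertex of $T_{\ell-1}$ has a neighbor in $T_\ell\setminus Z_\ell$ or in $Z_\ell$. So for $v$ in $G_{\ell-1}$,
$$\Lambda_{\ell-1}(v)\le(2+2\Delta)\langle\mu_\ell,w_{G_\ell-Z_\ell,v}\rangle+2\Delta\,w_{G_\ell,v}(Z_\ell)\le(2+2\Delta)M+\tfrac12\Lambda_\ell(v).$$
Since $\Lambda_k\le1$, we always have $\Lambda_\ell(v)=O(M)$.

For any gentle $w$ on $G_\ell$, the same counting gives $\langle\mu_{\ell-1},w\rangle\le(2\Delta+3)\langle\mu_\ell,w\rangle$. Also, the sum of $w$ over level $\ell$ is at most $2\langle\mu_\ell,w\rangle$. Apply these facts to $w_{G_\ell,v}$ and its restrictions, which are gentle. This function is at least $1/2$ on the $t$-ball about $v$. So that ball has $O(M(2\Delta+3)^i)$ vertices of level $\ell-i$. Summing over levels proves the lemma for $\ell\le k$. The case $\ell>k$ follows from $\ell=k$. □

An *$r$-cover with $q$ colors* is a list of sets $U_1,\dots,U_q$ such that every $r$-ball lies in one of them. The components of $G[U_c]$ are the *patches* of color $c$. Each vertex is assigned a *home patch* that contains its $r$-ball.

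The next proof uses the random shifts of [14]. It combines independent partitions by the local lemma, as in [12].

**Lemma 4.4** *There is a constant $q$ such that, for every integer $r\ge k$, $G$ has an $r$-cover with $q$ colors in which any two vertices of a patch are within distance $r^4$ in $G$.*

**Proof:** Take the levels for $t=r^4$, and set
$$g'(v)=\max_u\Big(g(u)-\frac{\operatorname{dist}(u,v)}{2r}\Big),\qquad W_\ell=\{v:\ell\le g'(v)<\ell+2\}.$$
Each $r$-ball lies in some $W_\ell$ with $\ell\ge0$. Sets whose indices differ by at least three are disjoint and nonadjacent. So it suffices to treat each $W_\ell$ separately and triple the number of colors.

We have $W_\ell\subseteq V(G_{\ell+1})$, and we now measure distances in $G_{\ell+1}$. Let $X$ be the set of vertices of level $\ell$ or $\ell+1$. For $v\in W_\ell$, follow a shortest path of $G$ toward a maximizer in $g'(v)$, and stop at the first vertex of level at least $\ell$. This gives $x(v)\in X$ within distance $2r^2$ of $v$. Each $t$-ball contains at most $N=(2t)^\kappa$ points of $X$.

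Give each $y\in X$ an independent exponential variable $\xi_y$ of mean $r^3$. Put $x\in X$ in the cluster of the $y$ that maximizes $\min(\xi_y,t/4)-\operatorname{dist}(x,y)$. Clusters have diameter at most $t/2$.

Call $x$ *safe* if, among the $y$ within distance $t/2$ of $x$, no $\xi_y$ exceeds $t/4$ and the best value of $\xi_y-\operatorname{dist}(x,y)$ wins by more than $10r^2$. More distant points have scores below $-t/4$, while $x$ itself scores at least $0$. So all points of $X$ within $5r^2$ of a safe point belong to its cluster. By memorylessness, $x$ is unsafe with probability at most $10/r+Ne^{-r/4}\le11/r$.

Take $4\kappa+1$ independent clusterings. The event that $x$ is unsafe in all of them shares variables with at most $N$ such events. By the local lemma, we can make every $x$ safe in some clustering.

Let $v\in W_\ell$ inherit the clusters of $x(v)$. For each clustering, form the set of those $v\in W_\ell$ whose neighbors in $W_\ell$ all lie in the cluster of $v$. Each component of this set lies in one cluster, so its vertices are within $t/2+4r^2\le t$ of each other. If the $r$-ball about $v$ lies in $W_\ell$ and $x(v)$ is safe, then the set contains that ball. □

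## 5 Hypercubes of Polynomial Size

We need two ways to make words change slowly.

First, take a cover of a graph $H$ and positive integers $b,\tau$. Let
$$\theta_c(v)=\min\big(b,\ \lfloor\operatorname{dist}_H(v,V(H)\setminus U_c)/\tau\rfloor\big).$$
If $\operatorname{dist}_H(u,v)\le\tau$, then $\theta_c(u)$ and $\theta_c(v)$ differ by at most one. If moreover both are positive, then $u$ and $v$ lie in the same patch of color $c$.

Suppose each patch has a $b$-bit name. The *display at rate $\tau$* gives $v$ a word with $q$ fields of $b$ bits. Field $c$ holds the first $\theta_c(v)$ bits of the name of the patch of color $c$ containing $v$, followed by zeros. Vertices within distance $\tau$ have displays that differ in at most $q$ bits.

Second, for words $x,y$ of equal length, obtain $\operatorname{mix}(x,y,i)$ from $x$ by flipping the first $i$ positions where $x$ and $y$ differ, or all of them if there are fewer. Changing one bit of $x$ or $y$ changes at most two bits of the result. Changing $i$ by one changes at most one bit.

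Write $\rho(\tau)=((k^2+1)\tau)^4$.

**Lemma 5.1** *Let $f$ be any map from a subgraph $H$ of $G$ to words of a common length at most $k^2$, and let $\tau\ge1$ be an integer. There is a map $\tilde f$, the $\tau$-smoothing of $f$, such that:*

*(a) $|\tilde f(u)-\tilde f(v)|\le2^q$ whenever $\operatorname{dist}_H(u,v)\le\tau$;*

*(b) for each $v$ there are at most $q+1$ vertices $y$, within distance $\rho(\tau)$ of $v$ in $H$, such that every bit of $\tilde f(v)$ equals the same bit of one of the words $f(y)$.*

**Proof:** Take a $(k^2+1)\tau$-cover of $H$ from Lemma 4.4, put $b=k^2$, and choose a vertex $y_P$ in each patch $P$. Start with $z_0=f(v)$. If $v$ lies in a patch $P$ of color $c$, let $z_c=\operatorname{mix}(z_{c-1},f(y_P),\theta_c(v))$. Otherwise let $z_c=z_{c-1}$. Set $\tilde f(v)=z_q$. This gives (b).

Let $\operatorname{dist}_H(u,v)\le\tau$, and let the home patch $P$ of $v$ have color $c$. Both vertices have $z_c=f(y_P)$. Each later color takes a difference of $j$ bits to at most $2j+1$ bits. This gives (a). □

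**Theorem 5.2** *Every graph in $\mathcal G$ with at most $2^k$ vertices has a one-to-one map of dilation $O(1)$ into a hypercube of dimension $O(k)$.*

**Proof:** We identify a vertex by a sequence of short names, one for every $\log k$ levels above it. Many of these names may change across one edge, and two rounds of smoothing will correct this. Put
$$A=\lceil\log k\rceil,\quad R=\lceil k/A\rceil,\quad\rho_1=\rho(1),\quad\rho_2=\rho(\rho_1),\quad r=k\rho_2,\quad t=3r^4.$$
Thus $t=k^{O(1)}$. Take the levels of Lemma 4.3 for this $t$, and let $H_\ell=G_{\ell A}$.

*Short names.* For $1\le\ell\le R$, take an $r$-cover of $H_\ell$ from Lemma 4.4. Call a patch *anchored* if it contains a vertex of level $\ell A$. Two anchored patches *conflict* if they are within distance $r^4$ in $H_{\ell+1}$. Their vertices of level $\ell A$ are then within distance $t$ in $H_{\ell+1}$. So each patch has at most $q(2^At)^\kappa=k^{O(1)}$ conflicts.

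Give the anchored patches positive identifiers of $O(A)$ bits, distinct for conflicting patches. Give all other patches identifier zero. A name is an identifier followed by four ones, and all names have length $b=O(A)$. Let $\sigma_\ell$ be the display on $H_\ell$ at rate $\rho_2$. The words $\sigma_1,\dots,\sigma_R$ have total length $Rqb=O(k)$.

*First smoothing.* For each dyadic interval $J$ of integers, intersected with $[1,R]$, concatenate the $\sigma_\ell$ with $\ell\in J$. Let $\tilde\sigma_J$ be the $\rho_1$-smoothing of this map on $H_{\min J}$. By Lemma 5.1(b), segment $\ell$ of $\tilde\sigma_J(v)$ differs from $\sigma_\ell(v)$ in $O(1)$ bits.

For $m<\ell\le R$, let $J(\ell,m)$ be the dyadic interval of length $2^{\lfloor\log(\ell-m)\rfloor}$ containing $\ell$. All of its members exceed $m$. Define a word $\Phi_m$ with $R$ segments on $H_m$. Segment $\ell$ is zero for $\ell\le m$, and is copied from $\tilde\sigma_{J(\ell,m)}$ for $\ell>m$.

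For fixed $m$, at most two intervals of each length occur. Hence $\Phi_m$ changes by $O(A)$ bits over distance $\rho_1$ in $H_m$.

Also $|\Phi_m(v)-\Phi_{m+1}(v)|=O(A)$ on $H_m$. Segment $m+1$ contributes $O(A)$ bits. Any other segment $\ell$ contributes only if $\ell-m$ is a power of two, and then it contributes $O(1)$ bits.

*Second smoothing.* Let $\tilde\Phi_m$ be the $1$-smoothing of $\Phi_m$ on $H_m$. It has constant dilation, and by Lemma 5.1(b) it is within $O(A)$ bits of $\Phi_m$. So $|\tilde\Phi_m(v)-\tilde\Phi_{m+1}(v)|\le KA$ on $H_m$, for a constant integer $K$. For $g(v)=mA-i$ with $0\le i\le A$, define
$$\Psi(v)=\operatorname{mix}\big(\tilde\Phi_{m+1}(v),\tilde\Phi_m(v),Ki\big).$$
When two values of $m$ apply, they give the same word. One value of $m$ serves both ends of any edge, so $\Psi$ has constant dilation. Lemma 5.1(b) also gives:

(∗) For $m+2\le\ell\le R$, each bit in segment $\ell$ of $\Psi(v)$ equals the same bit of $\sigma_\ell(y)$, for some $y$ within distance $2\rho_2$ of $v$ in $H_\ell$.

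*Collisions.* Append two words to $\Psi(v)$. The first is $g(v)$ in unary. The second is the rate-one display of a $(k+1)$-cover of $G$ from Lemma 4.4, in which a patch is named by the $k$-bit number of one of its vertices, followed by a one. Both words have length $O(k)$ and constant dilation.

Suppose $u$ and $v$ now have equal words. Then they have the same level; let $m=\lceil g(v)/A\rceil$. They also share a patch of the last cover, so a path $\pi$ of length at most $(k+1)^4\le r$ joins them in $G$. We prove by downward induction that
$$\operatorname{dist}_{H_\ell}(u,v)\le r^4\qquad\text{for all }\ell\ge m+2.\tag{2}$$

This is clear if $\pi$ lies in $H_\ell$, and in particular if $\ell\ge R$. Otherwise $\pi$, followed from $v$, reaches level $\ell A$ before it leaves $H_\ell$. So the home patch $P$ of $v$ in $H_\ell$ is anchored. Let $c$ be its color. Since $r\ge(b+2)\rho_2$, property (∗) shows that field $c$ in segment $\ell$ of $\Psi(v)$ is the full name of $P$.

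The same field of $\Psi(u)$ therefore ends in a one. By (∗), some $y$ within $2\rho_2$ of $u$ has $\theta_c(y)=b$. Let $P'$ be its patch of color $c$. Every vertex within $2\rho_2$ of $u$ lies in $P'$ and has $\theta_c\ge b-4$, so it displays the whole identifier of $P'$. By (∗) again, $P$ and $P'$ have the same identifier, and hence $P'$ is anchored. If $P\ne P'$, they would conflict by (2) for $\ell+1$. Thus $P=P'$, which proves (2).

By (2) with $\ell=m+2$ and Lemma 4.3, at most $(2^{3A}t)^\kappa=k^{O(1)}$ vertices share any word. Number them using $O(1)$ digits in base $k$, and append each digit as a unit vector of length $k$. This adds $O(k)$ to the length and $O(1)$ to the dilation, and makes the map one-to-one. □

**Corollary 5.3** *There is a constant $C\ge1$ such that, for each $0<\delta<1$ and all $k$ large enough in terms of $\delta$, $G$ has a $\lceil\delta k\rceil$-cover with $3q$ colors in which every patch has a chart: a one-to-one map of dilation at most $C$ to words of length at most $C\delta k$.*

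**Proof:** Let $r=\lceil\delta k\rceil$, and take the levels for $t=k^4$. Every $r$-ball lies in a slab $\{v:2rj\le g(v)<2r(j+2)\}$. Slabs whose indices differ by at least three are disjoint and nonadjacent. Give each slab a $k$-cover by Lemma 4.4. By Lemma 4.3, each patch has at most $(2^{4r}k^4)^\kappa\le2^{5\kappa\delta k}$ vertices. Apply Theorem 5.2 to each patch. □

## 6 Local and Perfectly Balanced p-Way Partitions

**Theorem 6.1** *Let $G\in\mathcal G$ have $n=2^k$ vertices. There are a bijection $\phi:V\to Q_k$ and routes of length $O(1)$ for all edges such that, for $0\le i\le k$, every subcube of height $i$ is crossed by $O(2^{\alpha i})$ routes.*

We first bisect recursively, then rewrite the low address bits of vertices near the cuts, and finally restore exact balance.

Recursive bisection into equal halves gives a bijection $a:V\to Q_k$, with the first cut determining coordinate $k$. An *$i$-block* is the preimage under $a$ of a subcube of height $i$. The next lemma is a weighted form of the technique of [3], using the two-weight bisection of [4].

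**Lemma 6.2** *There are a bijection $a$, heights $h:V\to\{0,\dots,k\}$ and a constant integer $L$ such that:*

*(a) for every edge $uv$, $|h(u)-h(v)|\le L$, and $a(u),a(v)$ agree above coordinate $\min(h(u),h(v))$;*

*(b) every $i$-block has $O(2^{\alpha i})$ vertices of height greater than $i$.*

**Proof:** Let $\beta=(1-\alpha)/2$, and choose $L$ with $2^{\beta L}\ge2\Delta$. An edge has *rank* $i$ if it is cut when an $i$-block is split. Once the $i$-blocks are known, define
$$h_i(v)=\max_{e:\ \operatorname{rank}(e)>i}\big(\operatorname{rank}(e)-L\operatorname{dist}(v,e)\big),\qquad w_i(v)=\min\big(1,2^{\beta(h_i(v)-i)}\big).$$
An empty maximum is $-\infty$.

To split an $i$-block $X$, order it by Lemma 2.1(a) and slide a window of $|X|/2$ consecutive vertices along the order. The first and last windows are complementary, and each shift changes the $w_i$-weight by at most one. So some window has weight within $1/2$ of $w_i(X)/2$. Separate that window from the rest. This cuts $O(2^{\alpha i})$ edges.

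An edge of rank $i$ outside $X$ cannot affect $h_{i-1}$ on $X$, because any path to it uses an edge of higher rank. Also, $\sum_v2^{-\beta L\operatorname{dist}(v,e)}\le4$ for every edge $e$. So each half $X'$ satisfies
$$w_{i-1}(X')\le2^{\beta-1}w_i(X)+O(2^{\alpha i}).$$
Since $\beta-1<-\alpha$, induction gives $w_i(X)=O(2^{\alpha i})$ for all $i$-blocks.

Set $h=\max(0,h_0)$. Both ends of an edge have height at least its rank, and (a) follows. If $h(v)>i$, then $w_i(v)=1$, which gives (b). □

**Lemma 6.3** *There are a map $\phi_0:V\to Q_k$ and routes of length $O(1)$ such that every subcube of height $i$ receives $2^i\pm O(2^{\alpha i})$ vertices and is crossed by $O(2^{\alpha i})$ routes.*

**Proof:** Choose an integer $T\ge L$ such that $\eta=(18q+1)/T$ is at most $\frac12\min(\alpha,1-\alpha)$. Let $\delta=1/(16CT)$.

*Patches.* For each integer $s$ above a large constant, consider the band $\{v:2^{s-1}<h(v)<2^{s+2}\}$. By Lemma 6.2(a), its components have at most $2^{2^{s+2}}$ vertices. Cover them by Corollary 5.3, with radius $r_s=\lceil\delta2^{s+2}\rceil$. Bands three apart are disjoint, so $9q$ colors suffice in all, and patches of one color are disjoint.

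If $2^s\le h(v)<2^{s+1}$, then the $r_s$-ball of $G$ about $v$ lies in band $s$, because $Lr_s<2^{s-1}$. We take the home patch of $v$ from this band. The chart of any patch containing a vertex $v$ has length at most $h(v)/(2T)$. In particular, such a patch has at most $2^{h(v)}$ vertices.

Give each patch $P$ of band $s$ an independent uniform word $\omega_P$ of $2^{s+1}$ bits. To *fade* a word of length $b$ at $v\in P$, keep its first $\lfloor b\min(1,\operatorname{dist}(v,V\setminus P)/r_s)\rfloor$ bits. All words are padded with zeros.

The *label* of $v$ has one field for each color. It holds the faded chart value of $v$ in its patch of that color, or zero if there is no such patch. The *hash* of $v$ is the sum modulo 2 of the faded words $\omega_P$ over all $P\ni v$. The words of band $s$ have length $O(r_s)$, so labels and hashes change by $O(1)$ bits along an edge.

*Addresses.* Above coordinate $h(v)$, let $\phi_0(v)$ agree with $a(v)$. Fill each coordinate $i\le h(v)$ according to its residue modulo $T$.

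- Residue $0$ holds a *marker*, which is $1$ exactly when $i\le h(v)-3T$.
- Residues $1,\dots,18q$ hold two copies of the label, one field to a residue, starting from the low end. The whole label fits.
- Any other coordinate $i$ holds bit $i$ of the hash.

By Lemma 6.2(a), the dilation is at most a constant $D_0$ for every choice of the random words.

Route an edge by flipping each differing coordinate once, with the residues of the first copy last. Every node of the route then agrees with the image of one endpoint on all coordinates of one copy. Assign the node to the *shadow* of that endpoint. Put $\phi_0(x)$ in the shadow of $x$ as well. Each node in the shadow of $x$ lies *between* $\phi_0(x)$ and $\phi_0(x')$, where $x'$ is $x$ or a neighbor of $x$. That is, it agrees with both wherever they agree.

We show that the random words can be chosen so that:

(∗∗) For every subcube $Q$ of height $i$, only $O(2^{\alpha i})$ vertices $x$ with $h(x)>i$ have shadows meeting $Q$.

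Let $c_1$ be a large constant. The shadow of $x$ agrees with $a(x)$ above coordinate $h(x)+L$. So the relevant vertices with $h(x)\le i+c_1$ lie in $O(1)$ of the $i$-blocks, and Lemma 6.2(b) bounds their number.

Now let $j=h(x)>i+c_1$. A *bag* of height $j$ is the set of vertices of height $j$ in one $j$-block. It has $O(2^{\alpha j})$ vertices. Throughout the shadow of $x$, the markers up to $j-4T$ are $1$, and the marker in $(j-2T,j-T]$ is $0$. Thus the lowest zero marker of $Q$ above $i$ determines $j$ up to $3T$ possibilities. So only $O(1)$ bags are relevant to $Q$. Fix one such bag $B$.

Divide $B$ into classes by label and home color. The subcube $Q$ fixes one copy of the label above coordinate $i$, so only $O(2^{\eta i})$ classes are relevant. The vertices of one class $Y$ have distinct home patches of the same color, since charts are one-to-one.

Let $I$ be the set of hash coordinates in $(i,j-L]$. Then $|I|\ge(1-\eta)(j-i)-O(1)$. Fix a word $y$ on $I$. Say that $x$ *hits* $y$ if a node between $\phi_0(x)$ and some $\phi_0(x')$ equals $y$ on $I$, where $x'$ is $x$ or a neighbor. If the shadow of $x$ meets $Q$, then $x$ hits the word that $Q$ prescribes on $I$.

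Condition on all random words except those of the home patches of $Y$. The home word of $x\in Y$ appears unfaded at $x$ and at its neighbors, and no other unconditioned word appears there. At most $(\Delta+1)2^{D_0}$ values of its restriction to $I$ cause a hit. So the hits are independent, each with probability at most $\pi=(\Delta+1)2^{D_0-|I|}$. Put
$$t_Y=\Big\lceil e|Y|\pi\,2^{\eta(j-i)}+\frac{40j}{\eta(j-i)}\Big\rceil.$$
The probability of at least $t_Y$ hits is at most $(e|Y|\pi/t_Y)^{t_Y}\le2^{-40j}$. Since $j/(j-i)\le i+1$, the thresholds of the relevant classes add up to
$$O\big(2^{\alpha j}2^{-(1-2\eta)(j-i)}+(i+1)2^{\eta i}\big)=O(2^{\alpha i}).$$

Call $B$ *bad* if a threshold is reached for some $i$, $Y$ and $y$. There are at most $2^{3j}$ choices, so $B$ is bad with probability at most $2^{-37j}$. This event depends only on patches that meet $B$ or its neighbors. It therefore shares variables with at most $O(2^{2j})\le2^{3j}$ bags, each of height at least $(j-L)/8-L\ge j/9$. Take $x_B=2^{-36j}$ in the local lemma. The values $x_{B'}$ of the dependent bags add up to at most $2^{-j}$, so its condition holds. Thus we can avoid all bad bags, which proves (∗∗).

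*Loads and crossings.* A vertex of height at most $i$ is mapped into $Q$ by $\phi_0$ exactly when it is mapped into $Q$ by $a$. So Lemma 6.2(b) and (∗∗) give the load bound.

A route crossing $Q$ flips a coordinate above $i$. Both ends of its edge therefore have height greater than $i'=\max(0,i-L)$, and the shadow of one of them meets $Q$. Apply (∗∗) to the at most $2^L$ subcubes of height $i'$ in $Q$. □

**Proof of Theorem 6.1:** Start from $\phi_0$, whose load errors are at most $M'2^{\alpha i}$ for a constant $M'$. We balance from the top down, spreading the transfers evenly.

For a node $z$, let $\nu(z)=\sum_{j=1}^kz_j2^{-j}$. On a subcube of height $i$, the values of $\nu$ form a progression of $2^i$ points in $[0,1)$ with step $2^{-i}$. Let $\lambda_j=\Gamma2^{-(1-\alpha)j}$, where the constant $\Gamma$ is fixed below. Choose $i_0\ge2$ with $\lambda_{i_0}\le1/4$ and $M'2^{\alpha i_0}\le2^{i_0-1}$. Call the subcubes of height $i_0$ *cells*. We may assume $k>i_0$.

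**Algorithm** (*Rebalancing*)

1. For $j=k,\dots,i_0+1$, process each subcube $Q$ of height $j$. At this point it holds exactly $2^j$ vertices. Let its heavier half hold $2^{j-1}+b$.
   - Choose a half-open interval inside $[\lambda_j,\lambda_{j-1})$, of length $b2^{1-j}$, with endpoints in $2^{1-j}\mathbb Z$.
   - Call the nodes of $Q$ with $\nu$ in this interval *slots*. They form $b$ links between the two halves.
   - Across each such link, move one vertex that has not been moved before, from the cell on the heavier side to the cell on the lighter side.
2. In each cell, place the vertices one to a node.

Each node is a slot at most once, and a cell has at most $2^{i_0-2}$ slots. So an unmoved vertex is always available.

We check that the intervals exist. Each earlier round $j'>j$ changes the difference between the halves of $Q$ by at most one. Indeed, its slots in $Q$ all send or all receive, and their numbers in the two halves differ by at most one. The rounds with $\lambda_{j'-1}\le2^{-j}$ together have at most one slot in $Q$. Hence
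$$2b\le2M'2^{\alpha j}+\frac{j+\log\Gamma}{1-\alpha}+2.$$
For a large enough $\Gamma$, this gives $2(b+1)\le\Gamma(2^{1-\alpha}-1)2^{\alpha j}$ for all $j\ge1$. That is, $(b+1)2^{1-j}\le\lambda_{j-1}-\lambda_j$, as required.

Each vertex reaches its final node by a walk of length at most $2i_0+1$, which changes cells only at a slot. A subcube of height $i\ge i_0$ is crossed only by walks through its slots of rounds $j>i$. There are at most $\lambda_i2^i+1=O(2^{\alpha i})$ of these. A smaller subcube meets $O(1)$ walks. Extending each route of Lemma 6.3 by the walks of its two endpoints proves the theorem. □

The case $i=0$ says that each node, and hence each link, lies on $O(1)$ routes. Contracting the subcubes of height $\log(n/p)$ gives the statement about processors.

**Corollary 6.4** *Let $G\in\mathcal G$ have $n=2^k$ vertices. For every power of two $p\le n$, the top $\log p$ bits of $\phi$ define a perfectly balanced $p$-way partition of cost $O(p^{1-\alpha}n^\alpha)$. If every edge carries one message, then each message makes $O(1)$ hops in $Q_{\log p}$, and each processor sends, receives or forwards $O((n/p)^\alpha)$ interprocessor messages.*

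If $n$ is not a power of two, we add isolated vertices. This embeds $G$ in the smallest hypercube with at least $n$ nodes, with constant dilation and congestion. The results apply to the bounded-degree members of all the classes listed in [19]:

- **Planar, bounded-genus and fixed-minor-free graphs** [1, 13], with $\alpha=1/2$.
- **Well-shaped meshes** in fixed dimension $d\ge2$ [16], with $\alpha=1-1/d$.
- **Nearest neighbor graphs** with a fixed number of neighbors in fixed dimension $d\ge2$ [15], with $\alpha=1-1/d$.

## 7 Final Remarks

Neither hypothesis can simply be dropped. In a bijective map of a bounded-degree expander, every coordinate cuts $\Omega(n)$ edges, so the dilation is $\Omega(\log n)$. A complete $\Delta$-ary tree has diameter $O(\log n/\log\Delta)$, so it needs dilation $\Omega(\log\Delta)$ in its smallest hypercube. For $\alpha=1-1/d$, the communication bounds of Corollary 6.4 are tight on $d$-dimensional grids.

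Our theorems are existence statements, and their constants are far too large for practical use. A simple method with small constants would be valuable. We also leave open whether each processor can in addition be limited to a constant number of distinct partners, and whether separators of size $m/\log^{c}m$, for a large constant $c$, already suffice for constant dilation.
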